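# The Order of the Step Sizes and Strong Convergence of a Hybrid Subgradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid subgradient algorithm of Anh and Muu seeks a fixed point of a nonexpansive mapping that also solves a paramonotone equilibrium problem in a Hilbert space. Its step sizes must be square summable but not summable, a condition that ignores their order. We ask whether the order matters. Assuming a common solution, weak upper semicontinuity and a mild condition on the subgradients, we show that every order gives weak convergence. If the mapping is odd and the bifunction comes from an even convex function, or more generally satisfies a symmetry inequality, then nonincreasing steps give strong convergence. In contrast, every admissible step sequence has a rearrangement for which strong convergence fails for some linear mapping and some convex quadratic function. The symmetry inequality cannot be replaced by oddness and cocoercivity, even for harmonic steps.

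**AMS 2020 Mathematics subject classification:** 47H09, 47J25, 65K15, 90C33.

**Keywords.** Equilibrium problem, nonexpansive mapping, subgradient method, strong convergence, rearrangement.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $T:C\to C$ is nonexpansive, that is, $\|T(x)-T(y)\|\le\|x-y\|$ on $C$. For a bifunction $f:C\times C\to\mathbb R$, let $Sol(C,f)$ be the set of $x\in C$ with $f(x,y)\ge0$ for all $y\in C$. The choices $f(x,y)=\varphi(y)-\varphi(x)$ and $f(x,y)=\langle F(x),y-x\rangle$ give minimization problems and variational inequalities. We look for a point of
$$S:=Fix(T)\cap Sol(C,f).$$

Anh and Muu [2] combined the subgradient method of Santos and Scheimberg [16] with a Mann step. Starting from $x^0\in C$, their scheme is
$$
\begin{cases}
w^k\in\partial_{\epsilon_k}f(x^k,\cdot)(x^k),\qquad \alpha_k=\beta_k/\max\{\lambda_k,\|w^k\|\},\\
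y^k=P_C(x^k-\alpha_kw^k),\qquad x^{k+1}=\delta_kx^k+(1-\delta_k)T(y^k),
\end{cases}\tag{1.1}
$$
where $P_C$ is the metric projection and the step sizes satisfy
$$\beta_k>0,\qquad \sum_k\beta_k=\infty,\qquad\sum_k\beta_k^2<\infty.\tag{1.2}$$

Strong convergence is asserted in [2] when $\delta_k\to1/2$, but it cannot hold in that generality. For $f=0$, $w^k=0$ and $\delta_k=1/2$, the example of Genel and Lindenstrauss [10] converges only weakly. (Claim 5 of [2] uses the projection inequality for $P_S$ as if $T(y^k)$ belonged to $S$.) Subgradient methods can be made strongly convergent by adding a viscosity term [14]. Our interest is in (1.1) as it stands.

Each ingredient of (1.1) has a classical strong convergence theorem under symmetry. Averaged iterates of an odd nonexpansive mapping converge strongly, by Baillon, Bruck and Reich [5]. For linear mappings, Bartz, Bauschke and Gao [6] extended this to general variable parameters. The steepest descent flow of an even convex function converges strongly, by Bruck [9].

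For the coupled dynamics $\dot x+Ax+\beta(t)Bx\ni0$, the works [3, 4] give weak or ergodic convergence, and strong convergence under hypotheses such as strong monotonicity. We know of no symmetry theorem for the coupled problem with a vanishing, nonintegrable weight. Ando, Miyamoto and Ozawa [1] proved strong convergence for products of a decreasing sequence of positive linear contractions. Their theorem does not apply to (1.1), whose factors need not be self-adjoint even for linear data.

Condition (1.2) is invariant under permutations. *Does the order of the steps affect the convergence of (1.1)?* Under assumptions $A_1$–$A_6$ of Section 2, we answer as follows.

- Every order gives weak convergence (Theorem 3.1).
- Under the symmetry assumption $A_7$, nonincreasing steps give strong convergence (Theorem 3.2). No compactness, error bound or Lipschitz condition on $f$ is needed.
- Every sequence satisfying (1.2) has a rearrangement for which strong convergence fails for some linear-quadratic data satisfying $A_7$ (Theorem 4.1).

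Thus the two classical theorems survive the coupling when the steps are sorted. No permutation-invariant strengthening of (1.2) can take the place of sorting. Proposition 4.2 shows that the inequality in $A_7$ is also needed.

The argument of [5] compares an orbit with a time shift of itself. Here the shifted orbit obeys a different recursion, and a fixed shift is inadequate when the steps drop abruptly. We instead average over shifts, using the Green function of a Sturm–Liouville operator adapted to the orbit.

Section 2 contains the assumptions and this averaging lemma, Section 3 the convergence theorems, and Section 4 the counterexamples.

## 2 Preliminaries

We write $\rightharpoonup$ for weak and $\to$ for strong convergence. The inclusion for $w^k$ in (1.1) means
$$\langle w^k,y-x^k\rangle\le f(x^k,y)+\epsilon_k,\qquad\forall y\in C.\tag{2.1}$$
We use the following assumptions.

$A_1$. $f(x,x)=0$ and $f(x,\cdot)$ is convex for each $x\in C$.

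$A_2$. The subdifferentials in (1.1) are nonempty.

$A_3$. If $x\in Sol(C,f)$ and $y\in C$, then $f(y,x)\le0$, with equality only if $y\in Sol(C,f)$.

$A_4$. $f(\cdot,y)$ is weakly upper semicontinuous on $C$ for each $y\in C$.

$A_5$. $S\neq\emptyset$.

$A_6$. Either $\{w^k\}$ is bounded, or $f$ extends to $C\times\Delta$, with $\Delta\supset C$ open, so that (2.1) and $A_4$ hold for all $y\in\Delta$.

Assumption $A_3$ holds when $f$ is pseudomonotone on $C$ and paramonotone in the sense of [2]. Assumption $A_6$ prevents the method from being stalled by large normal vectors added to $w^k$. Besides (1.2), the parameters satisfy
$$0<\underline\lambda\le\lambda_k\le\overline\lambda,\qquad0<\underline\delta\le\delta_k\le\overline\delta<1,\qquad\epsilon_k\ge0,\qquad\sum_k\beta_k\epsilon_k<\infty.\tag{2.2}$$

The symmetry assumption is the following.

$A_7$. $C=-C$, $T(-x)=-T(x)$, $0\in Sol(C,f)$, and for some $K\ge0$,
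$$f(x,-y)\le K\big(|f(x,0)|+|f(y,0)|\big),\qquad\forall x,y\in C.\tag{2.3}$$

Inequality (2.3) holds with $K=1$ for $f(x,y)=\varphi(y)-\varphi(x)$ with $\varphi$ even and convex. It also holds for $f(x,y)=\langle F(x),y-x\rangle$ when $F$ is odd, monotone and angle-bounded [8], meaning
$$\langle F(u)-F(x),x-v\rangle\le K\langle F(u)-F(v),u-v\rangle,\qquad\forall u,v,x\in C.$$
To see this, take $u=0$ and $v=-y$. By translation, the centre of symmetry may be any point of $S$.

We recall three standard facts (see [7]).

**Lemma 2.1**

*(i) If $a_k,\eta_k\ge0$, $a_{k+1}\le a_k+\eta_k$ and $\sum\eta_k<\infty$, then $\{a_k\}$ converges.*

*(ii) If $x^k\in C$, $x^k\rightharpoonup p$ and $x^k-T(x^k)\to0$, then $p\in Fix(T)$.*

*(iii) (Opial) If $\lim\|x^k-p\|$ exists for every $p$ in a nonempty set $S$, and all weak cluster points of $\{x^k\}$ lie in $S$, then $\{x^k\}$ converges weakly to a point of $S$.*

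The next lemma is the main tool.

**Lemma 2.2** *Let $x:[0,\infty)\to\mathcal H$ be bounded and Lipschitz, with $\dot x(t)\to0$ and $x(t)\rightharpoonup\bar x$ as $t\to\infty$. Let $\beta>0$ be nonincreasing, with $\beta(t)\to0$ and $\int_0^\infty\beta=\infty$. Let $g$ be measurable, with $0\le g\le1$ and $\int_0^\infty\beta g<\infty$, and let $E\ge0$ be integrable. Suppose that*
$$-\langle\dot x(s)-\dot x(t),x(s)-x(t)\rangle\le\beta(s)g(t)+E(s)+E(t)\tag{2.4}$$
*whenever $s\le t$ and both lie outside a fixed null set. Then $x(t)\to\bar x$.*

*Proof.* **Step 1: short shifts.** Fix $h\ge0$. As $t\to\infty$, we have $x(t)-x(t+h)\to0$. Moreover,
$$\beta(t)g(t+h)\le\beta(t)-\beta(t+h)+\beta(t+h)g(t+h).$$
Integrating (2.4) over the pairs $(t,t+h)$ with $t\ge s$ therefore gives
$$\|x(s)-x(s+h)\|^2\le2\int_s^{s+h}\beta+\int_s^\infty(2\beta g+4E).\tag{2.5}$$

**Step 2: an adapted partition.** By dominated convergence, choose $c_j\in(0,2^{-j}]$ with $\int_0^\infty\min\{\beta,c_j\}g\le2^{-j}$. Put $\nu=\beta+\sum_{j\ge1}\min\{\beta,c_j\}$. Then $\nu$ is finite and nonincreasing, and
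$$\nu\ge\beta,\qquad\int_0^\infty\nu g<\infty,\qquad\beta(t)/\nu(t)\to0.$$

Fix $s_0\ge0$ and $M>0$. We construct $s_0<s_1<\cdots$ such that the intervals $I_n=[s_n,s_{n+1}]$ satisfy
$$M\le\int_{I_n}\nu\le2M,\qquad\frac M{|I_n|}\int_{I_n}g\le\int_{I_n\cup I_{n+1}}\nu g.\tag{2.6}$$
Given $s_n$, define $t'<t''$ by $\int_{s_n}^{t'}\nu=M$ and $\int_{s_n}^{t''}\nu=2M$. Put $\mu=M^{-1}\int_{s_n}^{t''}\nu g$. We claim that some $t\in[t',t'']$ satisfies $\int_{s_n}^tg\le\mu(t-s_n)$.

Otherwise $\Phi(t)=\int_{s_n}^tg-\mu(t-t')_+$ is nonnegative on $[s_n,t'']$, vanishes at $s_n$, and is positive at $t''$. Since $\nu$ is positive and nonincreasing, integration by parts gives $\int_{s_n}^{t''}\nu\Phi'>0$. But this integral is zero by the definition of $\mu$.

Take such a $t$ as $s_{n+1}$. Since $t''\le s_{n+2}$, (2.6) follows. From (2.6) and the properties of $\nu$,
$$|I_n|\ge M/\nu(0),\qquad|I_n|\le2|I_m|\ \ (n\le m),\qquad\int_{I_n}\beta\to0.\tag{2.7}$$
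Set $\ell_n=\max_{i\le n}|I_i|$. This sequence is nondecreasing, and $|I_n|\le\ell_n\le2|I_n|$.

**Step 3: the Green function.** Fix $N\ge1$. Let $J=[s_0,s_N]$, and let $c=\ell_n^2$ on the interior of $I_n$. Let $G$ be the Green function of $z\mapsto z-(c\dot z)^{\displaystyle\cdot}$ on $J$ with Neumann boundary conditions. It is continuous, positive and symmetric. For each $t\in J$, the function $p=G(\cdot,t)$ has integral $1$ and satisfies
$$c\dot p(s)=\int_{s_0}^sp\quad(s<t),\qquad c\dot p(s)=-\int_s^{s_N}p\quad(s>t).$$
So $p$ increases up to $t$, decreases afterwards, and $|\dot p|\le1/c$.

Let $t\in I_m$. The mean of $p$ on $I_m$ is at most $1/|I_m|$, and its oscillation there is at most $|I_m|/\ell_m^2$. Hence
$$G(s,t)\le G(t,t)\le2/|I_m|,\qquad\forall s\in J.\tag{2.8}$$
For $n<m$,
$$p(s_{n+1})-p(s_n)\ge p(s_n)\frac{|I_n|^2}{2\ell_n^2}\ge\frac{p(s_n)}8.$$
Together with (2.8), this yields
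$$G(s,t)\le\frac3{|I_m|}\Big(\frac89\Big)^{m-n},\qquad s\in I_n,\ t\in I_m,\ n\le m<N.\tag{2.9}$$

**Step 4: averaging.** Put
$$Q=-\iint_{J\times J}G(s,t)\langle\dot x(s)-\dot x(t),x(s)-x(t)\rangle\,ds\,dt.$$
By symmetry, (2.4), (2.9) and (2.6),
$$
\begin{aligned}
Q&\le2\int_JE+2\sum_{n\le m<N}3\Big(\frac89\Big)^{m-n}\frac{2M}{|I_m|}\int_{I_m}g\\
&\le\int_{s_0}^\infty(2E+216\,\nu g)=:\omega(s_0).
\end{aligned}
$$
This bound depends on neither $M$ nor $N$, and $\omega(s_0)\to0$ as $s_0\to\infty$.

Let $z(s)=\int_JG(s,t)x(t)\,dt$ and $P=c\dot z$. Then $\dot P=z-x$ and $P(s_0)=P(s_N)=0$. Using symmetry again,
$$
\begin{aligned}
Q&=2\int_J\langle\dot x,z-x\rangle=2\int_Jc^{-1}\langle P,\dot P\rangle-2\int_J\langle\dot z-\dot x,z-x\rangle\\
&=\sum_{n=1}^{N-1}(\ell_{n-1}^{-2}-\ell_n^{-2})\|P(s_n)\|^2+\|z(s_0)-x(s_0)\|^2-\|z(s_N)-x(s_N)\|^2.
\end{aligned}
$$
The sum is nonnegative because $\{\ell_n\}$ is nondecreasing. Therefore
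$$\|x(s_0)-z(s_0)\|^2\le\omega(s_0)+\|x(s_N)-z(s_N)\|^2.\tag{2.10}$$

**Step 5: passage to the limit.** By (2.9) and (2.7),
$$\|x(s_N)-z(s_N)\|\le6\sum_{l=0}^{N-1}\Big(\frac89\Big)^l\sup_{t\in I_{N-1-l}}\|x(t)-x(s_N)\|.$$
The suprema are uniformly bounded. For fixed $l$ they tend to zero as $N\to\infty$, by (2.5) and (2.7). So for each $M$ we can choose $N$ such that the last term of (2.10) is at most $1/M$.

By (2.8) and (2.7), $z(s_0)$ is the average of $x$ against a probability density bounded by $2\nu(0)/M$. Hence $z(s_0)\rightharpoonup\bar x$ as $M\to\infty$. Weak lower semicontinuity of the norm in (2.10) gives $\|x(s_0)-\bar x\|^2\le\omega(s_0)$, which proves the lemma. □

## 3 Convergence Analysis

We begin with weak convergence. Statements of this type for variants of (1.1) appear in [17]. The point requiring care is that the basic estimate makes $f(x^k,x^*)$ small only along a subsequence. We handle this by moving to a nearby good index, in the spirit of [9].

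**Theorem 3.1** *Under $A_1$–$A_6$, (1.2) and (2.2), the sequences $\{x^k\}$ and $\{y^k\}$ generated by (1.1) converge weakly to the same point of $S$.*

We divide the proof into three claims. Fix $x^*\in S$ and put
$$\theta_k=1-\delta_k,\qquad u^k=x^k-T(y^k),\qquad d^k=x^k-y^k,\qquad\eta_k=\beta_k^2+2\beta_k\epsilon_k/\underline\lambda,$$
$$\rho_k=\langle w^k,x^k-x^*\rangle+\epsilon_k,\qquad g_k=\min\{1,-f(x^k,x^*)\}.$$
Then $\|d^k\|\le\alpha_k\|w^k\|\le\beta_k$, $\alpha_k\le\beta_k/\underline\lambda$ and $\sum\eta_k<\infty$. By (2.1) and $A_3$, we have $\rho_k\ge g_k\ge0$.

**Claim 1.** The limit of $\|x^k-x^*\|$ exists, $\sum\|u^k\|^2<\infty$, and $\sum\alpha_k\rho_k<\infty$.

*Proof of Claim 1.* Since $P_C$ is nonexpansive,
$$\|y^k-x^*\|^2\le\|x^k-x^*\|^2-2\alpha_k\rho_k+\eta_k.$$
Consequently,
$$
\begin{aligned}
\|x^{k+1}-x^*\|^2&=\delta_k\|x^k-x^*\|^2+\theta_k\|T(y^k)-x^*\|^2-\delta_k\theta_k\|u^k\|^2\\
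&\le\|x^k-x^*\|^2-2\theta_k\alpha_k\rho_k-\delta_k\theta_k\|u^k\|^2+\eta_k.
\end{aligned}
$$
Apply Lemma 2.1(i) and sum over $k$.

**Claim 2.** $\sum\beta_kg_k<\infty$.

*Proof of Claim 2.* We show that $\|w^k\|\le L(1+\rho_k)$ for some $L\ge\overline\lambda$. This is clear if $\{w^k\}$ is bounded. In the other case of $A_6$, take $v\in\mathcal H$ and choose $r>0$ with $y=x^*+rv\in\Delta$. By (2.1),
$$r\langle w^k,v\rangle\le f(x^k,y)+\rho_k.$$
The numbers $f(x^k,y)$ are bounded above, since $\{x^k\}$ is bounded and $f(\cdot,y)$ is weakly upper semicontinuous. Thus $\{w^k/(1+\rho_k)\}$ is weakly bounded, hence bounded. It follows that
$$\alpha_k\rho_k\ge\frac{\beta_k\rho_k}{L(1+\rho_k)}\ge\frac{\beta_kg_k}{2L},$$
and Claim 1 applies.

**Claim 3.** Every weak cluster point of $\{x^k\}$ belongs to $S$.

*Proof of Claim 3.* Since $\|x^k-T(x^k)\|\le\|u^k\|+\beta_k\to0$, all weak cluster points lie in $Fix(T)$. Let $x^{n_j}\rightharpoonup p$. Choose positive $\xi_j\to0$ with $\sum_{k\ge n_j}\beta_kg_k\le\xi_j^2$. Let $m_j\ge n_j$ be the first index with $g_{m_j}\le\xi_j$; it exists by Claim 2 and (1.2). Then $\sum_{n_j\le k<m_j}\beta_k\le\xi_j$.

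Passing to a subsequence, assume $x^{m_j}\rightharpoonup q$. By $A_4$ we have $f(q,x^*)\ge0$, so $q\in S$ by $A_3$. Since $p\in Fix(T)$, we have $\|x^{k+1}-p\|\le\|x^k-p\|+\beta_k$ for all $k$. Hence
$$\|x^{m_j}-p\|\le\|x^{n_j}-p\|+\xi_j.$$
Let $c=\lim\|x^k-q\|$, which exists by Claim 1 applied to $q$. Squaring and passing to the limit gives $c^2+\|p-q\|^2\le c^2-\|p-q\|^2$. Thus $p=q\in S$.

Theorem 3.1 now follows from Lemma 2.1(iii) and $d^k\to0$. □

**Theorem 3.2** *Assume $A_1$–$A_7$, (1.2) and (2.2). Suppose that $\{\beta_k\}$ is nonincreasing or, more generally, that for some $K_0$,*
$$\beta_m\le K_0\beta_k\qquad\text{whenever }m\ge k.\tag{3.1}$$
*Then $\{x^k\}$ and $\{y^k\}$ converge strongly to the same point of $S$.*

By $A_7$ we have $0\in S$. We keep the preceding notation with $x^*=0$ and prove two further claims.

**Claim 4.** There are $K_1>0$ and a summable sequence $e_k\ge0$ such that
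$$-\langle u^k+u^m,x^k+x^m\rangle\le K_1(\beta_k+\beta_m)(g_k+g_m)+e_k+e_m,\qquad\forall k,m.$$

*Proof of Claim 4.* Write $u^k=r^k+d^k$, where $r^k=y^k-T(y^k)$. By Claim 1, $\sum\|r^k\|^2<\infty$. Oddness gives $\|T(y^k)+T(y^m)\|\le\|y^k+y^m\|$, so $\langle r^k+r^m,y^k+y^m\rangle\ge0$. Hence
$$-\langle r^k+r^m,x^k+x^m\rangle\le\|r^k+r^m\|\,\|d^k+d^m\|\le\|r^k\|^2+\|r^m\|^2+\beta_k^2+\beta_m^2.\tag{3.2}$$

For $z\in C$, the projection inequality and (2.1) give
$$\langle d^k,z-x^k\rangle\le\langle d^k,z-y^k\rangle\le\alpha_k\langle w^k,z-y^k\rangle\le\alpha_kf(x^k,z)+\eta_k.$$
Let $R=\sup\|x^k\|$ and $K_1=1+2R+K/\underline\lambda$. We obtain
$$-\langle d^k,x^k+x^m\rangle\le K_1\beta_k(g_k+g_m)+\eta_k.\tag{3.3}$$
Indeed, if $g_k,g_m<1$, take $z=-x^m$ and use (2.3). Otherwise $g_k+g_m\ge1$, while the left side is at most $2R\beta_k$.

Adding (3.2), (3.3), and (3.3) with $k$ and $m$ exchanged proves the claim.

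**Claim 5.** The polygonal curve through the iterates satisfies the hypotheses of Lemma 2.2.

*Proof of Claim 5.* Put $\sigma_k=\sum_{j<k}\theta_j$ and $\bar\beta_k=\sup_{m\ge k}\beta_m$. For $\sigma_k\le t<\sigma_{k+1}$, define
$$x(t)=x^k-(t-\sigma_k)u^k,\qquad\beta(t)=K_1\bar\beta_k,\qquad g(t)=g_k.$$
The curve is continuous, bounded and Lipschitz, and $\dot x(t)\to0$. It converges weakly by Theorem 3.1. By (3.1), $\beta_k\le\bar\beta_k\le K_0\beta_k$. Since $1-\overline\delta\le\theta_k\le1$, the conditions on $\beta$ and $g$ follow from (1.2) and Claim 2.

Let $s\le t$ with $s\in(\sigma_k,\sigma_{k+1})$ and $t\in(\sigma_m,\sigma_{m+1})$. Then
$$\langle\dot x(s)+\dot x(t),x(s)+x(t)\rangle\le-\langle u^k+u^m,x^k+x^m\rangle+2\|u^k\|^2+2\|u^m\|^2.$$
Since $k\le m$, we also have
$$(\beta_k+\beta_m)(g_k+g_m)\le\bar\beta_kg_m+2\bar\beta_kg_k+\bar\beta_mg_m.$$
By Claim 4, there is thus an integrable $E_0\ge0$ such that
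$$\langle\dot x(s)+\dot x(t),x(s)+x(t)\rangle\le\beta(s)g(t)+E_0(s)+E_0(t).\tag{3.4}$$

Taking $s=t$ shows that the positive part of $\langle\dot x,x\rangle$ is integrable. Its primitive $\|x\|^2/2$ is bounded, so $|\langle\dot x,x\rangle|$ is integrable. The left side of (2.4) equals the left side of (3.4) minus $2\langle\dot x(s),x(s)\rangle+2\langle\dot x(t),x(t)\rangle$. Hence (2.4) holds with $E=E_0+2|\langle\dot x,x\rangle|$.

Lemma 2.2 shows that $x^k=x(\sigma_k)$ converges strongly, and then so does $y^k$. This proves Theorem 3.2. □

## 4 Counterexamples

**Theorem 4.1** *Let $\{\beta_k\}$ satisfy (1.2), and fix the bounds in (2.2). There exist compact injective self-adjoint operators $0\le A,B\le I$ on $\ell^2$, a unit vector $x^0$, and a rearrangement of $\{\beta_k\}$ with the following properties. For*
$$C=\ell^2,\qquad T=I-A,\qquad f(x,y)=\tfrac12\langle By,y\rangle-\tfrac12\langle Bx,x\rangle,\qquad\epsilon_k=0,$$
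*assumptions $A_1$–$A_7$ hold and $S=\{0\}$. Moreover, for all $\lambda_k,\delta_k$ within the fixed bounds:*

*(i) with this rearrangement, $x^k\rightharpoonup0$ and $\inf_k\|x^k\|>0$;*

*(ii) with the nonincreasing rearrangement, $x^k\to0$ from every starting point.*

We borrow two ideas from the divergent products of projections of Paszkiewicz [15], Kopecká and Müller [12], and Kopecká and Paszkiewicz [13]. One is to follow slightly perturbed quarter circles between orthonormal vectors, which goes back to Hundal [11]. The other is to imitate nested projections by powers of one operator. Here the eigenvalue scales of $A$ and $B$ follow two interlaced orders, and the stages must use exactly the prescribed steps.

*Proof.* **Step 1: a chain of projections.** Take a jointly orthonormal family $\{e_n\}_{n\ge1}$, $\{h_j\}_{j\ge2}$ in a Hilbert space. Let $D_n=\{2^n,\dots,2^{n+1}-1\}$ for $n\ge1$. For $j=2^n+l\in D_n$, put
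$$z_j=\sqrt{1-4^{-j}}\Big(\cos\frac{\pi l}{2^{n+1}}\,e_n+\sin\frac{\pi l}{2^{n+1}}\,e_{n+1}\Big)+2^{-j}h_j.$$
These are unit vectors. The consecutive angles along the quarter circles are acute and square summable, so
$$c_*:=\prod_{j\ge3}\langle z_{j-1},z_j\rangle>0.$$
Let $\mathcal H$ be the closed span of the $z_j$, which we identify with $\ell^2$. Put $v_j=P_{\mathcal H}h_j$. Then $\|v_j\|\le1$, $\langle z_j,v_j\rangle>0$, and $\langle z_i,v_j\rangle=0$ for $i\ne j$.

For every finite set $\Lambda$ of indices, it follows that
$$\{v_i:i\in\Lambda\}^\perp=\overline{\operatorname{span}}\{z_i:i\notin\Lambda\},\tag{4.1}$$
because $\mathcal H$ is the sum of the right side and $\operatorname{span}\{z_i:i\in\Lambda\}$. Each $z_j$ is orthogonal to all but finitely many $z_i$. So (4.1) also shows that only $0$ is orthogonal to every $v_i$.

Define two orders on the indices:

- $<_1$ lists the blocks as $D_2,D_1,D_4,D_3,D_6,D_5,\dots$, each increasingly;
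- $<_2$ lists the blocks as $D_1,D_3,D_2,D_5,D_4,\dots$, each decreasingly.

Distinct indices in the same block or in adjacent blocks are compared oppositely by the two orders. All other pairs are compared in the natural way by both. Put
$$X_j=\{v_i:i<_1j\}^\perp,\qquad Y_j=\{v_i:i<_2j\}^\perp,\qquad V_j=X_j\cap Y_j.$$
For $j\in D_n$, (4.1) shows that $V_j$ is the closed span of $z_j$ and the vectors $z_i$ with $i\in D_m$, $m\ge n+2$. The latter are orthogonal to $z_j$ and, if $j\ge3$, to $z_{j-1}$. Hence $P_{V_2}z_2=z_2$, and $P_{V_j}z_{j-1}=\langle z_{j-1},z_j\rangle z_j$ for $j\ge3$. Therefore
$$\|P_{V_j}\cdots P_{V_2}z_2\|\ge c_*,\qquad\forall j\ge2.\tag{4.2}$$

**Step 2: the operator $B$.** We shall take
$$A=\sum_ia_i\langle\cdot,v_i\rangle v_i,\qquad B=\sum_ib_i\langle\cdot,v_i\rangle v_i$$
with positive summable coefficients. Such operators are compact and injective. Let $A_j$ and $B_j$ be the partial sums over $i<_1j$ and $i<_2j$, respectively. Their kernels are $X_j$ and $Y_j$. Write
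$$P_j=P_{X_j},\qquad\varepsilon_j=c_*2^{-j}/5,\qquad\beta^*=\max_k\beta_k.$$

We proceed by induction along $<_2$. On reaching $j$, the finite-rank operator $B_j$ is known. Choose $\mu_j>0$ with $\langle B_jx,x\rangle\ge\mu_j\|x\|^2$ on $X_j\ominus V_j$. Next choose $\tau_j>0$ with
$$\exp\big(-(1-\overline\delta)\mu_j\tau_j/\overline\lambda\big)\le\varepsilon_j.\tag{4.3}$$
Finally choose $b_j>0$ with
$$b_j\le2^{-j}\min\{1,\underline\lambda,\underline\lambda/\beta^*\},\qquad b_j(\tau_i+\beta^*)\le2^{-j}\underline\lambda\varepsilon_i\quad\text{for all }i\le_2j.$$
At the end of the induction,
$$\|B\|\le\min\{1,\underline\lambda,\underline\lambda/\beta^*\},\qquad(\tau_j+\beta^*)\|B-B_j\|\le\underline\lambda\varepsilon_j.\tag{4.4}$$

**Step 3: the operator $A$ and the rearrangement.** Now proceed by induction along $<_1$. On reaching $j$, the operator $A_j$ is known, and finitely many terms of $\{\beta_k\}$ have been used. We form *stage $j$* as follows.

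1. Take the first unused terms, one at a time, until their sum reaches $\tau_j$. Call them the *main* steps, and let $m_j\ge1$ be their number. Their sum is at most $\tau_j+\beta^*$.
2. Choose $n_j$ such that every product of $n_j$ factors $I-\theta A_j$, with possibly different $\theta\in[1-\overline\delta,1]$, is within $\varepsilon_j/(m_j+1)$ of $P_j$ in norm. This is possible because $0\le A_j\le I$ has finite rank and kernel $X_j$.
3. Take $(m_j+1)n_j$ further unused terms with sum at most $\underline\lambda\varepsilon_j$. Call them *idle* steps.
4. Arrange the idle steps in $m_j+1$ runs of length $n_j$, separated by the main steps.

Let $N_j$ be the length of the stage. Choose $0<a_j\le2^{-j}$ with $a_jN_i\le2^{-j}\varepsilon_i$ for all $i\le_1j$. At the end of the induction,
$$\|A\|\le1,\qquad N_j\|A-A_j\|\le\varepsilon_j.\tag{4.5}$$
Each stage uses the first term still available, so every term is used exactly once. Concatenating the stages in the natural order $j=2,3,\dots$ gives the rearrangement. We denote it again by $\{\beta_k\}$.

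**Step 4: the orbit.** Start at $x^0=z_2$. Here $w^k=Bx^k$. By (4.4) and induction, $\|x^k\|\le1$, $\alpha_k=\beta_k/\lambda_k$, and $x^{k+1}=M_kx^k$, where
$$M_k=\delta_kI+\theta_k(I-A)(I-\alpha_kB),\qquad\|M_k\|\le1.$$
Let $\Pi_j$ be the product of the $M_k$ over stage $j$. Make the following replacements in turn:

- replace $A$ by $A_j$;
- replace $\alpha_k$ by $0$ in the idle steps;
- replace $B$ by $B_j$ in the main steps;
- replace each idle run by $P_j$.

All factors keep norm at most $1$. By (4.4), (4.5) and the construction, each replacement changes the product by at most $\varepsilon_j$. Since $P_jA_j=0$, the resulting operator is
$$\prod_{k\ \mathrm{main}}(I-\theta_k\alpha_kP_jB_jP_j)\,P_j.$$
It vanishes on $X_j^\perp$ and is the identity on $V_j$. By (4.3), its norm on $X_j\ominus V_j$ is at most $\varepsilon_j$. Thus $\|\Pi_j-P_{V_j}\|\le5\varepsilon_j$.

Since $\sum_j5\varepsilon_j=c_*/2$, (4.2) gives $\|x^k\|\ge c_*/2$ at the end of every stage. The norms are nonincreasing, so this holds for all $k$.

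Assumptions $A_1$–$A_7$ are immediate for these data, and $S=\{0\}$ by injectivity. The weak convergence in (i) follows from Theorem 3.1, and (ii) follows from Theorem 3.2. □

Finally, we show that (2.3) cannot be omitted, even when each ingredient of (1.1) converges strongly by itself.

**Proposition 4.2** *Let $C=\ell^2$, $\beta_k=1/(k+1)$, $\delta_k=1/2$, $\lambda_k=1$ and $\epsilon_k=0$. There are a diagonal operator $0\le A\le I$ and an injective linear operator $B$, with $\|Bx\|^2\le\langle Bx,x\rangle$ for all $x$, such that the following holds. For $T=I-A$ and $f(x,y)=\langle Bx,y-x\rangle$, assumptions $A_1$–$A_6$ are satisfied, but the orbit of some unit vector converges only weakly. That orbit converges strongly if either $A$ or $B$ is replaced by $0$.*

*Proof.* Let $\{e_n\}_{n\ge1}$ be the standard basis. Put $\kappa_0=0$, take $\kappa_1\in(0,1/8]$, and let $\kappa_{n+1}=\kappa_n^{3/2}$ for $n\ge1$. Define
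$$Je_n=\kappa_ne_{n+1}-\kappa_{n-1}e_{n-1},\qquad De_n=8(\kappa_{n-1}^2+\kappa_n^2)e_n,\qquad B=D-J.$$
The operator $J$ is skew-adjoint, and both $\|Jx\|^2$ and $\|Dx\|^2$ are at most $\frac14\langle Dx,x\rangle$. Hence
$$\|Bx\|^2\le\langle Dx,x\rangle=\langle Bx,x\rangle,$$
and $B$ and $B^*$ are injective. The function $f(\cdot,y)$ is concave and continuous. So $A_1$–$A_6$ hold, with $S=\{0\}$.

Put $k_1=0$. Let $k_{n+1}$ be the first $k>k_n$ for which
$$\psi_k:=\frac{\kappa_n}2\sum_{k_n\le j<k}\beta_j\ge\frac\pi2.$$
Define $Ae_n=a_ne_n$ with $a_n=\kappa_n/k_{n+1}$, and start at $x^0=e_1$. Then $\|x^k\|\le1$ and $x^{k+1}=M_kx^k$, where
$$M_k=\tfrac12I+\tfrac12(I-A)(I-\beta_kB).$$
We have $\|y^k\|\le\|x^k\|$, and so $\|x^{k+1}\|^2\le\|x^k\|^2-\frac12\langle Ay^k,y^k\rangle$. Together with $\|x^k-y^k\|\le\beta_k$, this gives $\sum_k\langle Ax^k,x^k\rangle\le8$. By the Cauchy–Schwarz inequality, for $n\ge2$,
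$$\sum_{k\ge k_n}\beta_k|\langle x^k,e_{n-1}\rangle|\le\Big(\frac1{k_n}\cdot\frac8{a_{n-1}}\Big)^{1/2}=\sqrt{8/\kappa_{n-1}}.\tag{4.6}$$

Fix $n$. For $k_n\le k\le k_{n+1}$, put $\zeta^k=\cos\psi_k\,e_n+\sin\psi_k\,e_{n+1}$. Note that
$$M_k^*=I-\tfrac12A-\tfrac12\beta_k(D+J)(I-A).$$
The part of $J$ acting within $\operatorname{span}\{e_n,e_{n+1}\}$ cancels the first-order change of $\zeta^k$. Thus, for $k_n\le k<k_{n+1}$,
$$M_k^*\zeta^{k+1}-\zeta^k=\tfrac12\beta_k\kappa_{n-1}\cos\psi_{k+1}\,e_{n-1}+O\big(a_n+\beta_k(\kappa_{n-1}^2+\kappa_n^2+\kappa_{n+1})\big),$$
with an absolute implied constant. Take the inner product with $x^k$ and sum over these $k$. Use (4.6) and the bounds
$$k_{n+1}a_n=\kappa_n,\qquad\sum_{k_n\le k<k_{n+1}}\beta_k\le5/\kappa_n,\qquad\|\zeta^{k_{n+1}}-e_{n+1}\|\le\kappa_n.$$
We obtain
$$\langle x^{k_{n+1}},e_{n+1}\rangle=\langle x^{k_n},e_n\rangle+O\big(\sqrt{\kappa_{n-1}}+\sqrt{\kappa_n}\big).$$
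If $\kappa_1$ is small enough, then $\langle x^{k_n},e_n\rangle\ge1/2$ for all $n$. On the other hand, $x^k\rightharpoonup0$ by Theorem 3.1.

If $B$ is replaced by $0$, the orbit is $(I-A/2)^kx^0$, which tends to $0$ strongly. If $A$ is replaced by $0$, it is $U_kx^0$, where $U_k=\prod_{j<k}(I-\beta_jB/2)$. For every $x$, the inequality $\|By\|^2\le\langle By,y\rangle$ gives $\sum\beta_k\|BU_kx\|^2<\infty$. Since $\|BU_kx\|=\|U_kBx\|$ is nonincreasing, it tends to $0$. The range of $B$ is dense and $\|U_k\|\le1$, so $U_kx^0\to0$. □
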